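\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}
\title{Exact Localization from a Single Uniform Sequence:\\
A Short Proof, a Correction, and the Confusability Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The localization theorem of Hassoon and Dredze says that an error in an agent's analysis leaves no trace in the one-step residuals of later, correctly executed operations. As printed, it is false in two respects. Its joint product identity can fail when termination or corruption depends on earlier operations, and atomless predictive laws need not give uniform residuals in dimension two or more. We give a short, self-contained proof of a corrected theorem. If corruption is predictable and jumps of the conditional distribution functions are randomized, then the residuals of all benign steps at which the model is correct coincide with terms of one independent uniform sequence. The proof uses one scalar lemma and one induction, and neither involves the termination time or the corrupted set. It gives a joint identity with a weight, and we show that every weight of the stated form occurs, so the correction cannot be sharpened. We also shorten the proof of the same paper's confusability floor. For Gaussian transitions with Lipschitz drift and bounded visited-state density, and given the audited history before the disputed operation, we obtain the floor with an explicit constant and no restriction on trajectory length.
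\end{abstract}

\section{Introduction}

An agent that analyzes data passes the output of each operation to the next, so one faulty operation can spoil every later state. An auditor needs a score that responds to the fault and ignores its consequences. Hassoon and Dredze (2026), cited below as HD, score each operation by its residual under a one-step predictive law. Their main result, Theorem 1 (localization), makes three assertions: each benign residual is uniform; several residuals satisfy the corresponding product identity on the event that all of them exist and are benign; and a corrupted residual follows the pushforward of the corrupted law.

Their proof has two layers. Rosenblatt's theorem, itself an induction over coordinates, treats one operation. A second induction then runs backward over operations, carrying the indicators that each one exists and is benign.

This paper needs only one layer. We transform every coordinate of every operation by its \emph{true} conditional distribution function, whether or not the operation is benign. The outputs are independent and uniform for any process whatever. At a benign step where the model is correct, the true law is the model law, so the auditor's residual is one of these outputs. Stopping and corruption determine only which outputs the auditor gets to see (Theorem 1). Apart from basic properties of conditional distributions, the proof cites nothing.

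The printed statement cannot be proved, because it has counterexamples (Propositions 1 and 2). What we prove contains its one-step identity in every case in which that identity is true, and contains its description of corrupted steps. The product identity is replaced by an exact weighted identity, which is the most the hypotheses allow. It reduces to the printed one when it is settled in advance which of the steps exist and are benign.

The other headline result of HD is a lower bound on the size of attributable errors, their Theorem 9. Its proof also handles separately two things that can be handled together, the calibration data and the audited trajectory. One divergence computation covers both (Theorem 2).

Part I treats localization and Part II the lower bound. All proofs are in Appendix A; that of the main theorem is Appendices A.1 and A.2.

\subsection{Related work}

The tools used here are classical, and three are borrowed.

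The first is the randomized probability integral transform. Lemma 1, and the idea of proving it through a quantile, are in Ferguson (1967, Section 5.3); see also R\"uschendorf (2009).

The second is its sequential use, due to Rosenblatt (1952) for absolutely continuous laws and to R\"uschendorf (1981) and Brockwell (2007) in general. Diebold, Hahn and Tay (1999) stack coordinates and times into a single series to evaluate multivariate forecasts. The closest recent statements are Proposition 3.6 of Wilkinson and Ferro (2026) and Theorem 2.6 of Covington and Miller (2026). These results give independent uniforms when the reference law is correct at every step. The induction in Appendix A.2 is the standard one behind them, written out in full.

The third is Le Cam's two-point method with a local bump (Tsybakov, 2009, Chapter 2). The two hypotheses compared in Part II are those of HD.

Another route to independence under predictable selection is Doob's optional skipping theorem (Doob, 1936; Simons, Yao and Yang, 2002). It renumbers the selected observations and would add an argument about random times to Rosenblatt's. We keep the original indices and do not need it.

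Our contribution is the observation that the classical induction, run under the true law, is already the whole proof of localization. The corrected statement, its sharpness, and the shorter argument for the floor complete the paper. We know of no proof of the two theorems other than those in HD.

\bigskip\begin{center}\large\textbf{Part I: Localization by one uniform sequence}\end{center}\medskip

\section{Setting}

\subsection{Trajectories and filtrations}

We use the setting of HD. A question $x_0\in\mathbb{R}^d$ is followed by operations with embeddings $x_t=(x_t^1,\ldots,x_t^d)$ and costs $c_t$. Put
\[\mathcal{F}_t=\sigma(x_0,\ldots,x_t,c_1,\ldots,c_t),\qquad \mathcal{G}_t=\mathcal{F}_{t-1}\vee\sigma(c_t).\]
The run ends at an $\{\mathcal{F}_t\}$-stopping time $T$, bounded by a constant $T_{\max}$. Variables left undefined after termination are set to zero. The random set $I\subseteq\{1,\ldots,T\}$ holds the corrupted steps, and the other steps up to $T$ are called benign.

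\subsection{Predictive laws and residuals}

The model supplies a $\mathcal{G}_t$-measurable law $Q_t$ on $\mathbb{R}^d$. On $\{t\in I\}$, the true conditional law of $x_t$ given $\mathcal{G}_t$ is denoted by $\tilde Q_t$. Let $F_t^i$ be the distribution function of coordinate $i$ under $Q_t$, conditional on the earlier coordinates being $x_t^{<i}=(x_t^1,\ldots,x_t^{i-1})$. Jointly measurable versions are fixed throughout.

For any distribution function $F$, write
\[F(y,v)=(1-v)F(y-)+vF(y),\qquad 0\le v\le 1.\]
Let the variables $V_t^i$ be i.i.d.\ uniform on $[0,1]$ and independent of the trajectory. The residual is
\[u_t=R_t(x_t,V_t),\qquad u_t^i=F_t^i(x_t^i,V_t^i).\]
HD use the unrandomized residual $\bar u_t^i=F_t^i(x_t^i)$. The two are identical when the $F_t^i$ are continuous, as in all the Gaussian models of HD, and the $V_t^i$ can then be ignored. Below, $U,U_1,U_2,\ldots$ are independent uniform vectors in $[0,1]^d$.

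\subsection{Assumptions}

Only two assumptions of HD are needed, and we keep their labels.

\textbf{(A2a) Benign validity on the support.} If step $t$ is benign and its input state belongs to the training support, then $\mathcal{L}(x_t\mid\mathcal{G}_t)=Q_t$.

\textbf{(A3) Predictability.} The event $\{t\in I\}$ belongs to $\mathcal{G}_t$.

Let $E_t$ be the event that $t\le T$, $t\notin I$, and the input state of step $t$ belongs to the support. Then $E_t\in\mathcal{G}_t$. HD make the same restriction to the support at the start of their appendix, since (A2a) says nothing elsewhere. If the model is correct at every benign step, the support can be taken to be the whole space, and $E_t=\{t\le T,\ t\notin I\}$.

\section{Localization}

\subsection{The uniform sequence}

\textbf{Lemma 1 (scalar transform).} If $Y$ has distribution function $F$ and $V$ is an independent uniform variable on $[0,1]$, then $F(Y,V)$ is uniform on $[0,1]$.

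\medskip
\textbf{Theorem 1 (localization).} Assume (A2a) and (A3). There are i.i.d.\ uniform vectors $w_1,\ldots,w_{T_{\max}}$ in $[0,1]^d$ such that, for every $t$, the sequence $(w_s)_{s\ge t}$ is independent of $\mathcal{G}_t\vee\sigma(w_1,\ldots,w_{t-1})$ and
\begin{equation}\label{eq:couple}
u_t=w_t\quad\text{almost surely on }E_t.
\end{equation}
Moreover:

(i) Let $t_1<\cdots<t_r$ and $E=E_{t_1}\cap\cdots\cap E_{t_r}$. There is a measurable weight $g$ with values in $[0,1]$ such that, for every bounded measurable $f$,
\begin{equation}\label{eq:joint}
\mathbb{E}\big[f(u_{t_1},\ldots,u_{t_r})\,\mathbf{1}_E\big]
=\mathbb{E}\big[f(U_1,\ldots,U_r)\,g(U_1,\ldots,U_{r-1})\big].
\end{equation}
If $E\in\mathcal{G}_{t_1}$, then $g$ is the constant $\mathbb{P}(E)$. In particular, for every $t$,
\begin{equation}\label{eq:one}
\mathbb{E}\big[f(u_t)\,\mathbf{1}_{E_t}\big]=\mathbb{E}[f(U)]\;\mathbb{P}(E_t).
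\end{equation}

(ii) On $\{t\in I\}$, the law of $u_t$ given $\mathcal{G}_t$ is $R_{t\#}(\tilde Q_t\otimes\mathrm{Unif}[0,1]^d)$. The law of $\bar u_t$ is the image of $\tilde Q_t$ under the unrandomized transform, and any score of either residual has the corresponding image law. Other corrupted steps affect these laws only through $Q_t$ and $\tilde Q_t$.

\medskip
Equation \eqref{eq:couple} gives a precise meaning to the claim that benign residuals are i.i.d.\ uniform where they exist. It holds whatever corrupted states came before.

A product formula also holds with no restriction on $E$, provided each absent factor is replaced by its mean. For bounded measurable $f_1,\ldots,f_r$,
\begin{equation}\label{eq:prod}
\mathbb{E}\prod_{j=1}^r\Big(f_j(u_{t_j})\mathbf{1}_{E_{t_j}}+\mathbb{E}[f_j(U)]\,\mathbf{1}_{E_{t_j}^c}\Big)=\prod_{j=1}^r\mathbb{E}[f_j(U)].
\end{equation}

\subsection{Necessity of the two corrections}

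The product identity of HD, the analogue of \eqref{eq:one} on the event $E$, is
\begin{equation}\label{eq:false}
\mathbb{E}\Big[\mathbf{1}_E\prod_{j=1}^r f_j(u_{t_j})\Big]=\mathbb{P}(E)\prod_{j=1}^r\mathbb{E}[f_j(U)].
\end{equation}
To see it fail, let $x_1,x_2$ be independent standard normal variables, correctly modeled and uncorrupted. Let the agent perform the second operation exactly when $x_1>0$. With $f_1=\mathbf{1}_{[0,1/2]}$ and $f_2=1$, the left side is $0$ and the right side is $1/4$.

The backward induction in HD breaks at its second step. Integrating out $u_{t_r}$ leaves the factor $\mathbf{1}_{E_{t_r}}$, which may depend on $u_{t_{r-1}}$. The weight $g$ records this dependence. Since product functions determine a finite measure, \eqref{eq:false} holds for all $f_j$ exactly when $g$ is constant almost everywhere. The hypotheses do not constrain $g$ at all.

\medskip
\textbf{Proposition 1 (every weight occurs).} Let $d\ge1$ and $r\ge2$, and let $g:([0,1]^d)^{r-1}\to[0,1]$ be measurable. There is a correctly specified Gaussian model, satisfying all hypotheses of Theorem 1 of HD, in which steps $1,\ldots,r$ satisfy \eqref{eq:joint} with this $g$. It can be chosen with $I=\varnothing$, or alternatively with $T$ constant.

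\medskip
The second correction is the randomization. It changes a benign residual only in cases where the printed theorem is false.

\medskip
\textbf{Proposition 2 (role of randomization).} Under (A2a) and (A3), the unrandomized residual $\bar u_t$ satisfies \eqref{eq:one} for all bounded measurable $f$ if and only if $\bar u_t=u_t$ almost surely on $E_t$. For $d\ge2$ this can fail although $Q_t$ is atomless.

\subsection{Counting false flags}

Proposition 6 of HD bounds the number of false flags by treating the benign residuals as an i.i.d.\ sample of their realized size. Proposition 1 shows that this step is not justified. Equation \eqref{eq:couple} gives the bound with $T_{\max}$ in place of $T$.

\medskip
\textbf{Corollary 1 (simultaneous bound).} Assume (A3), and let the model be correct at every benign step. Let $p$ be a measurable function with $p(U)$ uniform on $[0,1]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $s\in[0,1]$,
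\[\#\{t\le T:\ t\notin I,\ p(u_t)\le s\}\;\le\;T_{\max}\,s+\sqrt{T_{\max}\log(2/\delta)/2}.\]

\bigskip\begin{center}\large\textbf{Part II: The floor by one divergence computation}\end{center}\medskip

\section{A limit on attribution}

\subsection{Two explanations of one operation}

Fix positive $L,\Delta,\sigma$ and a length $T$. Trajectories follow
\[x_j=m_j(x_0,x_{j-1})+\Delta\,\phi(x_{j-1})+\sigma\xi_j,\qquad \xi_j\sim\mathcal{N}(0,I_d)\ \text{i.i.d.},\]
with noise independent of $x_0$. The maps $m_j$ are known and may contain the bridge term of HD. The unknown drift $\phi$ is $L$-Lipschitz.

The auditor sees $n\ge1$ independent valid trajectories, whose initial law does not depend on $\phi$. These supply $N=nT$ calibration transitions. The auditor also sees an independent trajectory whose operation $t\le T$ starts from a state $z$. Visiting a specified point is a null event, so we treat the audited history $x_0,\ldots,x_{t-1}=z$ as given. For $t=1$ this says only that the audited question is $z$.

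Two hypotheses are compared. Under (a), the drift is zero and a displacement $b$ is added at audited step $t$, so $I_a=\{t\}$. Under (b), the drift is some $\phi$ and nothing is corrupted, so $I_b=\varnothing$. Write $P_a$ and $P_b$ for the laws of all the data. We use the density bound of HD in the following form.

\textbf{(D) Bounded visited-state density.} Apart from audited step $t$, there are $N+T-t$ random transitions. Under (a), the average of the laws of their starting states has Lebesgue density at most $c$.

HD likewise apply their bound both to the calibration states and to return visits of the audited trajectory. When $t=T$, condition (D) concerns calibration states only.

\subsection{The confusability floor}

\textbf{Theorem 2 (confusability floor).} Fix any $t\le T$ and any audited history ending at $z$. Let $b\ne0$, assume (D), and suppose that
\[\|b\|^{d+2}\le\frac{\sigma^2(L\Delta)^d}{48\,cN}.\]
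Then some $L$-Lipschitz drift $\phi$, vanishing outside the ball of radius $\|b\|/(L\Delta)$ about $z$, gives $\mathrm{TV}(P_a,P_b)\le1/4$. Every auditor reporting a set of steps $\psi$ therefore has
\[\mathbb{E}_a|\psi\,\triangle\,I_a|+\mathbb{E}_b|\psi\,\triangle\,I_b|\ge3/4.\]

This gives Theorem 9 of HD, which asks for one such pair of drifts and one state. Their thresholded corrupted set equals $I_a$ for any threshold below the total variation distance between the shifted and unshifted transitions, as their statement presupposes. A nonzero baseline drift with Lipschitz constant $L_0<L$ is covered by absorbing it into $m_j$ and replacing $L$ by $L-L_0$.

HD bound the calibration divergence, condition the audited trajectory on entering a smooth bump only once, and estimate return visits separately under the restriction $T\lesssim n$. In Appendix A.5 the later audited transitions are counted along with the calibration transitions, which at most doubles their number. The conditioning on a single visit, the separate estimate and the restriction on $T$ all disappear.

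\section{Limitations}

Three qualifications apply.

First, Theorem 1 is a corrected form of the localization theorem. It does not assert \eqref{eq:false} in general, and it says nothing about residuals at benign steps where the model is wrong.

Second, the simplification concerns the complete argument. A reader who grants Rosenblatt's theorem and wants only \eqref{eq:one} for continuous conditional laws already has a one-line proof in HD. Here the work that would prove Rosenblatt's theorem also gives the joint behavior under stopping and corruption.

Third, Theorem 2 is a lower bound, conditional on the audited history before the disputed step. We do not claim that any auditor attains it.

\appendix

\section{Proofs}

\subsection{Lemma 1}

Put $W=F(Y,V)$ and fix $a\in(0,1)$. The quantile $q=\inf\{y:F(y)\ge a\}$ satisfies $F(q-)\le a\le F(q)$, so $F(q,\theta)=a$ for some $\theta\in[0,1]$. The event
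\[A=\{Y<q\}\cup\{Y=q,\ V\le\theta\}\]
has probability $F(q,\theta)=a$. By monotonicity, $W\le a$ on $A$ and $W\ge a$ off $A$. Thus $\mathbb{P}(W<a)\le a\le\mathbb{P}(W\le a)$ for every $a\in(0,1)$, and $W$ is uniform. $\square$

\subsection{Theorem 1}

Let $K_t^i$ be the true conditional distribution function of $x_t^i$ given $\mathcal{G}_t$ and $x_t^{<i}$. For all $t\le T_{\max}$ and $i\le d$, define
\[w_t^i=K_t^i(x_t^i,V_t^i).\]
Order the pairs $(t,i)$ lexicographically. Let $\mathcal{H}_t^i$ be generated by $\mathcal{G}_t$, $x_t^{<i}$ and the $V_s^j$ with $(s,j)<(t,i)$. These $\sigma$-fields increase.

Given $\mathcal{H}_t^i$, the coordinate $x_t^i$ has distribution function $K_t^i$ and $V_t^i$ is an independent uniform variable, because the $V$'s are independent of each other and of the trajectory. By Lemma 1, $w_t^i$ is uniform and independent of $\mathcal{H}_t^i$. It is also measurable with respect to every later $\sigma$-field. By induction, the variables from $w_t^1$ onward are i.i.d.\ uniform and independent of $\mathcal{H}_t^1$, which contains $\mathcal{G}_t\vee\sigma(w_1,\ldots,w_{t-1})$.

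On $E_t\in\mathcal{G}_t$, the true conditional law of $x_t$ is $Q_t$. Hence $K_t^i=F_t^i$ almost surely on $E_t$, which proves \eqref{eq:couple}.

\emph{Part (i).} Define $g(w_{t_1},\ldots,w_{t_{r-1}})=\mathbb{P}(E\mid w_{t_1},\ldots,w_{t_{r-1}})$. Since $E\in\mathcal{G}_{t_r}$, adding $w_{t_r}$ to the conditioning does not change this probability. Replacing each $u_{t_j}$ by $w_{t_j}$ on $E$ and conditioning on $w_{t_1},\ldots,w_{t_r}$ gives \eqref{eq:joint}. If $E\in\mathcal{G}_{t_1}$, it is independent of all these vectors, so $g=\mathbb{P}(E)$.

\emph{Part (ii).} Given $\mathcal{G}_t$, the map $R_t$ is fixed, and on $\{t\in I\}$ the pair $(x_t,V_t)$ has law $\tilde Q_t\otimes\mathrm{Unif}[0,1]^d$. The claims follow from $u_t=R_t(x_t,V_t)$ and $\bar u_t=R_t(x_t,(1,\ldots,1))$. $\square$

\subsection{Propositions 1 and 2}

\emph{Proposition 1.} Take unit costs, $T_{\max}=r$, independent $x_0,\ldots,x_r\sim\mathcal{N}(0,I_d)$, and $Q_t=\mathcal{N}(0,I_d)$, with support $\mathbb{R}^d$. Then $u_t=\bar u_t=\Phi(x_t)$, where the standard normal distribution function $\Phi$ acts coordinatewise. The event
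\[A=\big\{\Phi(x_0^1)\le g(u_1,\ldots,u_{r-1})\big\}\]
belongs to $\mathcal{F}_{r-1}$, and $\mathbb{P}(A\mid u_1,\ldots,u_r)=g(u_1,\ldots,u_{r-1})$. Put $I=\varnothing$, with $T=r$ on $A$ and $T=r-1$ otherwise. Then $E=A$, and \eqref{eq:joint} holds with the given $g$. Alternatively, keep $T=r$, and on $A^c$ set $I=\{r\}$ and add a fixed nonzero vector to $x_r$. Again $E=A$, and nothing has changed on $A$. $\square$

\emph{Proposition 2.} If $\bar u_t=u_t$ on $E_t$, apply Theorem 1. Conversely, suppose both residuals satisfy \eqref{eq:one}. Then $\bar u_t^i$ and $u_t^i$ both have integral $\mathbb{P}(E_t)/2$ over $E_t$. Since $\bar u_t^i\ge u_t^i$, they agree almost surely there.

For the last claim, take one benign step with law $Q_1=\delta_0\otimes\mathcal{N}(0,I_{d-1})$. This law has no atoms, but $\bar u_1^1=1$ almost surely. $\square$

\subsection{Equation (\ref{eq:prod}) and Corollary 1}

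\emph{Equation \eqref{eq:prod}.} By \eqref{eq:couple}, each $u_{t_j}$ may be replaced by $w_{t_j}$. Given $\mathcal{G}_{t_j}\vee\sigma(w_1,\ldots,w_{t_j-1})$, the earlier factors are known and factor $j$ has mean $\mathbb{E}[f_j(U)]$, both on $E_{t_j}$ and off it. The tower property gives the formula. $\square$

\emph{Corollary 1.} By \eqref{eq:couple}, the count is at most $\#\{t\le T_{\max}:p(w_t)\le s\}$. For the empirical distribution function $\hat F_m$ of $m$ i.i.d.\ uniform variables, Massart (1990) proves that $\mathbb{P}(\sup_s|\hat F_m(s)-s|>\epsilon)\le2e^{-2m\epsilon^2}$. Apply this to the variables $p(w_t)$, with $m=T_{\max}$ and $\epsilon=\sqrt{\log(2/\delta)/(2m)}$. $\square$

\subsection{Theorem 2}

Put $h=\|b\|/(L\Delta)$ and
\[\beta(x)=b\,\big(1-\|x-z\|/h\big)_+,\qquad \phi=\beta/\Delta.\]
Then $\phi$ is $L$-Lipschitz. Since $\beta(z)=b$, audited step $t$ has the same law under both hypotheses. Index the other $N+T-t\le2N$ transitions by $k$, with starting states $X_k$ and, under (a), noises $\xi_k$. The means of transition $k$ under the two hypotheses differ by $\beta(X_k)$, so
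\[\log\frac{dP_a}{dP_b}=\sum_k\left(\frac{\|\beta(X_k)\|^2}{2\sigma^2}-\frac{\langle\beta(X_k),\xi_k\rangle}{\sigma}\right).\]
Under (a), $\xi_k$ is independent of $X_k$, so the inner products have mean zero. The Euclidean unit ball has volume at most $8\pi^2/15<6$ in every dimension. Hence (D) gives
\[\mathrm{KL}(P_a\,\|\,P_b)\le\frac{2Nc}{2\sigma^2}\int\|\beta(x)\|^2\,dx\le\frac{6cN\|b\|^2h^d}{\sigma^2}=\frac{6cN\|b\|^{d+2}}{\sigma^2(L\Delta)^d}\le\frac18.\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Lemma 2.5), yields $\mathrm{TV}(P_a,P_b)\le1/4$. Finally,
\[\mathbb{E}_a|\psi\,\triangle\,\{t\}|+\mathbb{E}_b|\psi|\ge P_a(t\notin\psi)+P_b(t\in\psi)\ge1-\mathrm{TV}(P_a,P_b)\ge\tfrac34.\qquad\square\]

\section*{References}

Brockwell, A. E. (2007). Universal residuals: a multivariate transformation. \emph{Statistics \& Probability Letters}, 77(14):1473--1478.

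Covington, C. T. and Miller, J. W. (2026). Order invariance of the generalized Rosenblatt transform on standard Borel spaces. arXiv:2610.38818.

Diebold, F. X., Hahn, J., and Tay, A. S. (1999). Multivariate density forecast evaluation and calibration in financial risk management: high-frequency returns on foreign exchange. \emph{The Review of Economics and Statistics}, 81(4):661--673.

Doob, J. L. (1936). Note on probability. \emph{Annals of Mathematics}, 37(2):363--367.

Ferguson, T. S. (1967). \emph{Mathematical Statistics: A Decision Theoretic Approach}. Academic Press, New York.

Hassoon, A. and Dredze, M. (2026). Innovation-residual auditing of autonomous analysis agents: localization, detection limits, error control, and identifiability. arXiv preprint, August 2026.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability}, 18(3):1269--1283.

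Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{The Annals of Mathematical Statistics}, 23(3):470--472.

R\"uschendorf, L. (1981). Stochastically ordered distributions and monotonicity of the OC-function of sequential probability ratio tests. \emph{Mathematische Operationsforschung und Statistik, Series Statistics}, 12(3):327--338.

R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139(11):3921--3927.

Simons, G., Yao, Y.-C., and Yang, L. (2002). Doob, Ignatov and optional skipping. \emph{The Annals of Probability}, 30(4):1933--1958.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

Wilkinson, T. S. and Ferro, C. A. T. (2026). Calibrated probability forecast sequences and measure-valued martingales. arXiv:2606.31621.

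\end{document}
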